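# Ordered Autoencoders Have No Elbow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered autoencoders, such as the Distributional Principal Autoencoder (DPA), are trained so that every prefix of the code reconstructs the data. The hope is a nonlinear PCA, with each prefix optimal for its length and nothing left to encode beyond the intrinsic dimension $K$. We show that both hopes fail for $L$-Lipschitz encoders read at finite precision, and we find the laws that replace them as $L\to\infty$. First, if the Lipschitz bound may fail on an arbitrarily small fixed fraction of the data, the optimal DPA has error of order $L^{-1+(1-1/K)^k}$ at every width $k$. Every latent is informative and nothing special happens at $k=K$, although the first two latents determine $K$. Second, for everywhere Lipschitz encoders and errors measured with high probability, we find all achievable sequences of error exponents and the exact price of ordering. On a manifold, $2k-1$ ordered latents match $k$ separately optimized ones for all $k$ at once. For arbitrary distributions, $\lceil \mathrm e k\rceil$ do. Neither $2$ nor $\mathrm e=2.718\ldots$ can be improved.

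## 1 Introduction

PCA solves the linear compression problems of all widths with one basis, and its error vanishes at the dimension of the data. Nested dropout [3], Matryoshka learning [4] and the DPA of Shen and Meinshausen [2] seek such a basis among nonlinear maps, by minimizing a weighted sum of prefix losses.

Leban [1] argues that the DPA reveals the intrinsic dimension, because latents beyond it carry no information. That theorem assumes that an encoder with a best possible prefix also minimizes the summed loss. The paper suggests that this is typical in high ambient dimension. It records as open whether an optimal encoder must minimize all prefix losses simultaneously [1, App. A.3.4].

We answer both questions at high finite resolution. The obstruction is geometric. Once a prefix has located a point to within $r$, an $L$-Lipschitz latent has only about $Lr$ distinguishable values left on the remaining region. Accurate early latents therefore reduce the capacity of all later ones. Most of the work lies in showing that this obstruction gives the exact answers.

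Section 2 computes the scree plot of an optimal DPA. Section 3 determines all achievable trade-offs and the price of ordering. Section 4 gives an example, Section 5 covers related work, and Section 6 discusses the scope of the results. Proofs are in Appendix A.

## 2 Optimal ordered encoders do not stop at the intrinsic dimension

### 2.1 Background and preliminaries

The data $X\sim P$ have compact support $\mathcal X\subset\mathbb R^p$ of diameter at most $1$. We write $B(x,r)$ for the points of $\mathcal X$ at distance at most $r$ from $x$.

**Definition 1 (Encoder of resolution $L$).** An encoder of resolution $L$ and width $m$ is a map $f:\mathcal X\to[0,L]^m$ with $L$-Lipschitz coordinates. Its *code* is $z(x)=\lfloor f(x)\rfloor$, taken coordinatewise, and $Z=z(X)$.

For $\delta>0$, an encoder *with seams of mass $\delta$* is a Borel map into $[0,L]^m$, each coordinate of which is $L$-Lipschitz on some Borel set of probability at least $1-\delta$. The case $\delta=0$ means no seams.

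Seams allow, for example, the branch cut of an angle. They give no extra bits.

**Definition 2 (DPA objective, after [2]).** Fix $\beta\in(0,2]$. Given $Z_{1:k}$, let $X'$ be a conditionally independent copy of $X$. The $k$-th *prefix loss* is
$$D_k(f)=\mathbb E\|X-X'\|^\beta .$$
Fix weights $\omega_1,\dots,\omega_m>0$. An encoder is *optimal* in its class if $\sum_k\omega_kD_k$ is within $L^{-\beta}$ of the infimum over that class.

Thus $X'$ is a draw from the optimal DPA decoder, and $D_k$ is twice its expected energy-score loss. The energy score is proper [5], so $D_k$ is nonincreasing in $k$. As in [1, 2], decoders are unrestricted.

Some limit on resolution is needed. Without rounding, the objective is unchanged by rescaling $f$, so the Lipschitz bound has no effect. Equation (7) below then shows that the infimum of $D_1$ is already zero.

**Assumption 1 ($K$-regular data).** There are $K>1$ and $A\ge1$ such that $A^{-1}r^K\le P(B(x,r))\le Ar^K$ for all $x\in\mathcal X$ and $0<r\le1$.

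This holds for a density bounded above and below on a compact $K$-manifold. It also allows fractional $K$. In this section constants may depend on $P,m,\beta,\delta$ and the weights, but not on $L$ or $f$.

### 2.2 Results

**Lemma 1 (An accurate prefix limits the next latent).** Let $f_1,\dots,f_k$ be $L$-Lipschitz on $G\subset\mathcal X$. Suppose that maps $d_j:\mathbb Z^j\to\mathbb R^p$ satisfy $\|x-d_j(z_{1:j}(x))\|\le r_j$ for $x\in G$ and $1\le j\le k$. Put $r_0=1$. Then $z_{1:k}$ takes at most
$$\prod_{j=0}^{k-1}(2+2Lr_j)$$
values on $G$. In particular, that many balls of radius $r_k$ cover $G$.

An optimal DPA makes this count tight at every width.

**Theorem 1 (The scree plot of an optimal DPA).** Adopt Assumption 1 and let $0<\delta<1/m$. For large $L$, every optimal encoder with seams of mass $\delta$ satisfies
$$\boxed{\;D_k^{1/\beta}\;\asymp\;L^{-1+(1-1/K)^k},\qquad k=0,\dots,m.\;}\tag{1}$$
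Moreover, for $0\le k<m$,
$$I(X;Z_{k+1}\mid Z_{1:k})\;\ge\;\frac{1-m\delta}{2}\Big(1-\frac1K\Big)^k\ln L-C.\tag{2}$$

The exponents do not depend on the weights, on $\beta$ or on $\delta$. A bi-Lipschitz chart of a $K$-manifold reaches error of order $1/L$ with $K$ latents. The optimal DPA reaches it at no fixed width. At $k=K$ it has attained the exponent $1-(1-1/K)^K$, which tends to $1-1/\mathrm e$ for large $K$. By (2), each supposedly extraneous latent carries unbounded information.

The dimension is still visible, in the curvature of the plot.

**Corollary 1 (Two latents determine the dimension).** In Theorem 1, if $m\ge2$, then
$$K=\lim_{L\to\infty}\frac{\ln(D_0/D_1)}{\ln(D_0D_2/D_1^2)} .$$

The failure to stop at $K$ is not caused by seams.

**Theorem 2 (A chart is not optimal).** Adopt Assumption 1 with an integer $K\ge2$, and suppose that $\mathcal X$ has a bi-Lipschitz embedding in $\mathbb R^K$. Let $\delta=0$ and $m\ge K$. Some encoder has $D_K\le CL^{-\beta}$. However, for large $L$, every optimal encoder has
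$$D_K\ge c\,L^{-\beta+\beta\frac{K-1}{K(K+1+\beta)}}.$$
If the weights are equal and $m\ge2K$, it also has $D_m\le\big(\frac{K-1}{m-K}+o(1)\big)D_K$.

So optimal encoders miss the optimal $K$-th prefix loss by a power of $L$. In the regime $m=p\gg K$ singled out in [1], the latents beyond $K$ remove almost all of the loss left by the first $K$. The conditional theorem of [1] is not contradicted. What fails at high finite resolution is its hypothesis that the chart is optimal.

## 3 Ordering costs a factor of 2 on manifolds and e in general

### 3.1 Background and preliminaries

We now ask what any ordered encoder can achieve, whatever its training objective. Encoders in this section have no seams, and errors are measured with high probability. A decoder for the first $k$ latents is any map $d_k:\mathbb Z^k\to\mathbb R^p$.

We say that $P$ has *exact dimension* $K$ if $\ln P(B(x,r))/\ln r\to K$ as $r\to0$ for $P$-almost every $x$. This is weaker than Assumption 1. It covers every density on a $K$-manifold.

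**Definition 3 (Achievable profile).** A sequence $0=a_0\le a_1\le\dots\le a_m\le1$ is *achievable* if, for every $\varepsilon>0$, there are encoders of resolution $L$ and decoders such that
$$\Pr\big(\|X-d_k(Z_{1:k})\|\le L^{-a_k+\varepsilon}\text{ for all }1\le k\le m\big)\to1\quad\text{as }L\to\infty .$$

Exponents above $1$ are impossible when $K>0$. Most of the mass lies in $L^{K+o(1)}$ balls of radius $1/L$, and each ball receives at most $4^m$ codes.

### 3.2 Results

**Theorem 3 (All achievable profiles).** Let $P$ have exact dimension $K>0$. A profile is achievable if and only if
$$\boxed{\;Ka_k\le\sum_{j=0}^{k-1}(1-a_j),\qquad k=1,\dots,m.\;}\tag{3}$$
If (3) fails, then for small $\varepsilon$ the probability in Definition 3 tends to $0$ for every choice of encoders and decoders.

**Corollary 2 (The price of ordering on a manifold).** Let $K\ge2$ be an integer.

1. The best exponent at width $k\le K$ is $k/K$. A profile attaining it has $a_1=\dots=a_{k-1}=0$. Hence no two widths in $\{1,\dots,K\}$ can be optimal together.
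2. Maximizing $a_1$, then $a_2$, and so on, gives the exponents $a_k=1-(1-1/K)^k$ of (1).
3. One encoder attains $a_{2k-1}=k/K$ for all $k\le K$. Conversely, if $n_1\le\dots\le n_K$ and $a_{n_k}\ge k/K$ for all $k\le K$, then $\sum_k n_k\ge K^2=\sum_k(2k-1)$.

General data can have different dimensions at different scales and locations. Stacking optimal encoders of widths $1,2,4,\dots$ always serves width $k$ within the first $4k$ latents. The last theorem gives the sharp constant, with no assumption on $P$.

**Theorem 4 (The price of ordering is $\mathrm e$).**

**(a)** For every $m$ and $\varepsilon>0$ there is $L_0(m,\varepsilon)$ such that the following holds for all $L\ge L_0$, all $p$ and all $P$. For $k=1,\dots,m$, take any encoder of resolution $L$ and width $k$, with any decoder. Let $\operatorname{err}_k(x)$ be its reconstruction error at $x$. Then there is one encoder of resolution $L$, with decoders, such that with probability at least $1-\varepsilon$,
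$$\boxed{\;\big\|X-d_{\lceil \mathrm ek\rceil}(Z_{1:\lceil \mathrm ek\rceil})\big\|\le L^{\varepsilon}\big(\operatorname{err}_k(X)+1/L\big)\quad\text{for all }k\le m.\;}\tag{4}$$

**(b)** Let $0<c<\mathrm e$ and let $c'\ge0$ be an integer. Part (a) is false if $\lceil \mathrm ek\rceil$ is replaced by $\lceil ck\rceil+c'$. For some $m$ and $\varepsilon$, and suitable data and autoencoders depending on $L$, the best success probability tends to $0$ as $L\to\infty$.

Part (a) compares errors point by point and does not depend on the ambient dimension. Its proof describes a point by a path in a tree and schedules the bits of that path into the latents. The Lipschitz bound limits how significant a position each bit may take, and the ordering limits which latents may hold it. Hall's condition for this schedule follows from an inequality of online bidding.

## 4 Example

An informal digit picture explains (1). Take the unit square and $L=2^n$. Away from cell boundaries, a Lipschitz encoder may write the $i$-th binary digit of a data coordinate in position $i$ of a latent, or in any less significant position.

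A chart gives each data coordinate its own latent and is finished after two. The best first latent instead interleaves the top $n/2$ digits of both coordinates. The remaining digits fit only in the lower half of the second latent, which therefore adds $n/4$ digits of each. The third adds $n/8$, and so on.

For $K=4$, the formulas give these exponents $a_k$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Separate encoders | .25 | .50 | .75 | 1 | 1 | 1 | 1 |
| Chart | 0 | 0 | 0 | 1 | 1 | 1 | 1 |
| Optimal DPA (Theorem 1) | .25 | .44 | .58 | .68 | .76 | .82 | .87 |
| Schedule $2k-1$ | .25 | .25 | .50 | .50 | .75 | .75 | 1 |

## 5 Related work

Nested objectives recover PCA for semi-linear autoencoders [3] and ordered eigenfunctions in spectral learning [8]. In those settings the optima of different widths are already nested. Hua and Xiao [10] show that this can fail for sign-quantized rotations of a two-dimensional Gaussian. Zhan et al. [9] observe that early terms dominate a summed prefix loss, and they report overestimated intrinsic dimensions for this loss on two benchmarks. Theorem 1 quantifies the effect of that dominance.

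In classical successive refinement [11], ordering is nearly free: the rate loss under squared error is at most half a bit per sample [12]. Those encoders have no regularity constraint. Analog compression [13] and stable manifold widths [14] impose regularity, but treat one width at a time. Small exceptional sets for autoencoders appear in Kvalheim and Sontag [6].

The constants $4$ and $\mathrm e$ are the deterministic and randomized competitive ratios of online bidding, which Chrobak et al. [7] apply to incremental clustering. Our integral over scales is a form of the randomized bidding argument, and our harmonic hard instance parallels their dual solution. Here a single deterministic encoder attains $\mathrm e$ at all widths together.

The proofs also use the random partitions of Călinescu, Karloff and Rabani [15]. Lipschitz maps built by ordering a hierarchy appear in [16], and our greedy matching step resembles Glover's [17].

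## 6 Discussion

For PCA, ordering the components and finding the dimension are the same task. For Lipschitz encoders they compete, and (3) gives the exact terms of the trade. Searching for an elbow or for uninformative latents should therefore not be expected to return the intrinsic dimension, even after perfect training. Corollary 1 gives a quantity that does return it.

All results concern populations, with $m$ fixed and $L\to\infty$. The exact law (1) for the energy score needs seams of positive mass. Without seams we prove the polynomial gap of Theorem 2, but we do not determine the energy-score exponents. Theorems 3 and 4 need no seams, but their upper bounds control errors with high probability and not in expectation. Restricting the decoder gives a different problem.

## A Theoretical Appendix

### A.1 Notation and tools

A set is *cut* by a partition if it meets more than one cell. We use two elementary facts.

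- An $L$-Lipschitz function from a subset of $\mathcal X$ to $[0,L]$ extends to such a function on $\mathcal X$, by McShane's extension followed by truncation.
- Every decoder $d$ satisfies $D_k\le8\,\mathbb E\|X-d(Z_{1:k})\|^\beta$, by the triangle inequality. Conversely, choose in each level set a point that is no worse than average. This gives an $\mathcal X$-valued decoder with
$$\mathbb E\|X-d_k(Z_{1:k})\|^\beta\le D_k.\tag{5}$$

**Lemma 2 (Random partitions, after [15]).** Let $S\subset\mathcal X$ be finite and nonempty, with at most $N$ points in any ball $B(x,\rho)$. There is a random finite Borel partition of $\mathcal X$ with these properties.

1. At most $|S|$ cells contain a point within $\rho/4$ of $S$, and each of them has diameter at most $\rho$.
2. For $x\in\mathcal X$ and $t\le\rho/2$, the ball $B(x,t)$ is cut with probability at most $8(1+\ln N)t/\rho$.

*Proof.* Order $S$ uniformly at random, and independently draw $R$ uniformly from $[\rho/4,\rho/2]$. Assign each point to the first element of $S$ within distance $R$. The unassigned points form one more cell. This gives the first property.

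List the points of $S\cap B(x,\rho)$ as $y_1,y_2,\dots$ by increasing distance from $x$. If $B(x,t)$ is cut, some center lies within $R+t$ of $x$. Let $y_s$ be the first such center in the random order. Then $\|x-y_s\|>R-t$, since otherwise the whole ball is assigned to $y_s$. So $R$ lies within $t$ of $\|x-y_s\|$, and $y_s$ precedes $y_1,\dots,y_{s-1}$. This has probability at most $8t/(\rho s)$. Sum over $s\le N$. ∎

Under Assumption 1, take $S$ to be a maximal $\rho/4$-separated set. Volume comparison gives $N\le C$, and $|S|\le C\rho^{-K}$ for $\rho\le1$. All cells then have diameter at most $\rho$, and the cut probability is at most $Ct/\rho$. We call this a *regular partition at scale $\rho$*.

### A.2 Proofs of Section 2

#### A.2.1 Proof of Lemma 1

Points of $G$ that share $z_{1:j}$ are within $2r_j$ of each other. On them, $f_{j+1}$ varies by at most $2Lr_j$, so $z_{j+1}$ takes at most $2+2Lr_j$ values. Multiply these bounds. ∎

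We record a consequence under Assumption 1, for $0\le\delta<1/m$. Put $\gamma=(1-m\delta)/2$ and use the decoders of (5). Let $G$ consist of the points that lie in all $m$ Lipschitz sets and whose $j$-th error is at most $(mD_j/\gamma)^{1/\beta}$ for each $1\le j\le m$. Markov's inequality gives $P(G)\ge\gamma$. Any Euclidean ball of radius $r$ has mass at most $A(2r)^K$. Lemma 1 therefore gives
$$D_k^{-K/\beta}\le C\,L\prod_{j=1}^{k-1}\big(1+LD_j^{1/\beta}\big),\qquad 1\le k\le m.\tag{6}$$

#### A.2.2 Proof of Theorem 1

The main step improves an arbitrary prefix by adding one latent.

**Lemma 3 (One more latent).** Adopt Assumption 1 and fix $\delta,C_1>0$. Suppose that $D_k(f)\le C_1r^\beta$, where $r\le1$ and $Lr$ is large enough. Then there is a coordinate $g$ of resolution $L$, with seams of mass $\delta$, such that
$$D_{k+1}(f_{1:k},g)\le C\,r^\beta(Lr)^{-\beta/K}.$$

*Proof.* Write $\hat x=d_k(z_{1:k}(x))$, with $d_k$ from (5). Choose a constant $\Lambda\ge1$ such that $\|x-\hat x\|\le\Lambda r$ outside a set of mass $\delta/2$.

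*A hierarchy.* Let $c\le1/4$ and the integer $n$ be chosen below, and put $\rho=2\Lambda r/c$. For $0\le i\le n$, take a regular partition at scale $2^{-i}\rho$. Call $x$ *padded* if, for each $i$, the $i$-th partition does not cut $B(x,t_i)$, where
$$t_i=c\rho\,(2^{-Ki}+2^{-n}).$$
The probability that $x$ is not padded is at most
$$Cc\sum_{i=0}^n\big(2^{-(K-1)i}+2^{i-n}\big).$$
Since $K>1$, a constant $c$ independent of $n$ makes this at most $\delta/2$. Fix partitions for which the padded points have mass at least $1-\delta/2$.

The *level-$i$ cells* are those of the common refinement of partitions $0,\dots,i$. Call a level-$n$ cell *occupied* if it contains a padded point. It then contains a ball of radius $c\rho2^{-n}$, which is at most $1$ for large $n$. Hence a level-$i$ cell contains at most $A^2c^{-K}2^{K(n-i)}$ occupied cells. Put $C_2=2^KA^2c^{-K}$, and let $n$ be the largest integer with $C_22^{Kn}\le Lr/4$.

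*Ordinary points.* Inside each level-$0$ cell, number the occupied cells $0,1,2,\dots$ so that those within any cell of the hierarchy are consecutive. Let $U$ be the set of padded points with $\|x-\hat x\|\le\Lambda r$. Then $P(U)\ge1-\delta$. For $x\in U$, let $g(x)\in[0,L/4]$ be the number of its cell.

If $x,y\in U$ are first separated at level $i$, then
$$|g(x)-g(y)|\le C_22^{K(n-i)}\le Lr2^{-Ki}\le Lt_i\le L\|x-y\|.$$
So $g$ is $L$-Lipschitz on $U$.

Two points of $U$ with the same $z_{1:k}$ are within $2\Lambda r\le t_0$, so they share a level-$0$ cell. If they also share $g$, they share a level-$n$ cell. Their distance is then at most $\rho2^{-n}\le Cr(Lr)^{-1/K}$.

*The remaining points.* Let $R(x)$ be the least number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max(r,\|x-\hat x\|)$. For each prefix value $z$ and each dyadic $R\in[r,1]$, split $B(d_k(z),R)$ into at most $LR/4$ Borel pieces of diameter at most $CR(LR)^{-1/K}$. This is possible by Assumption 1.

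For fixed $z$ there are at most $L/2$ pieces in total. Label them by distinct integers in $(L/4,L]$. For $x\notin U$, let $g(x)$ be the label of its piece at scale $R(x)$.

For every $x$, the level set of $(z_{1:k},g)$ through $x$ now has diameter at most $CR(x)(Lr)^{-1/K}$. By (5), $\mathbb E\,R(X)^\beta\le Cr^\beta$, and the lemma follows. ∎

Put $r_k=L^{-1+(1-1/K)^k}$. Then $r_0=1$, $Lr_k\to\infty$, and
$$r_{k+1}=r_k(Lr_k)^{-1/K},\qquad \prod_{j<k}Lr_j=r_k^{-K}.$$

*Upper bound.* Let $f$ be optimal, and suppose $D_k(f)\le Cr_k^\beta$, as holds for $k=0$. Replace $f_{k+1}$ by the coordinate from Lemma 3. The first $k$ losses are unchanged. All later losses become at most $Cr_{k+1}^\beta$, by monotonicity. Optimality gives
$$\omega_{k+1}D_{k+1}(f)\le Cr_{k+1}^\beta+L^{-\beta}\le C'r_{k+1}^\beta,$$
which completes the induction.

*Lower bound.* Inserting the upper bounds in (6) gives $D_k^{-K/\beta}\le Cr_k^{-K}$. This proves (1). Corollary 1 follows by taking logarithms.

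*Information.* Take $G$ and $\gamma$ from the derivation of (6). On $G$, the prefix $Z_{1:k}$ takes at most $Cr_k^{-K}$ values, by Lemma 1. Given $X\in G$, each value of $Z_{1:k+1}$ has probability at most $Cr_{k+1}^K$. Therefore
$$H(Z_{k+1}\mid Z_{1:k},X\in G)\ge K\ln(r_k/r_{k+1})-C=(1-1/K)^k\ln L-C.$$
The code is a function of $X$, so $I(X;Z_{k+1}\mid Z_{1:k})=H(Z_{k+1}\mid Z_{1:k})$. This is at least $P(G)$ times the entropy above, which proves (2). ∎

#### A.2.3 Proof of Theorem 2

Translate the embedding and scale it by a small multiple of $L$. The resulting chart is an encoder of resolution $L$, and the level sets of its code have diameter at most $C/L$. So it has $D_K\le CL^{-\beta}$.

Next we construct a good first latent. Put $\alpha=1/(K+1+\beta)$, $\rho=C_0L^{-\alpha}$ and $t=\rho^{1+\beta}$. Choose a regular partition at scale $\rho$ that cuts $B(x,t)$ only for $x$ in a set of mass at most $C\rho^\beta$. It has at most $C\rho^{-K}$ cells, and this is at most $Lt$ if $C_0$ is large.

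Number the cells from $0$. The cell number is $L$-Lipschitz on the points whose balls are not cut, and we extend it to $\mathcal X$. Decoding to a point of the cell gives error at most $\rho$ on those points and at most $1$ elsewhere. Thus
$$\inf_f D_1(f)\le CL^{-\alpha\beta}.\tag{7}$$

By monotonicity and optimality, an optimal encoder has $D_j\le CL^{-\alpha\beta}$ for all $j\ge1$. Now (6) gives $D_K^{-K/\beta}\le CL^{K-(K-1)\alpha}$, which is the stated lower bound.

Finally, replace coordinates $K+1,\dots,2K$ of an optimal encoder by the chart. For equal weights, comparison with this competitor gives
$$(m-K)D_m\le\sum_{j>K}D_j\le(K-1)D_K+CL^{-\beta}.$$
The last term is $o(D_K)$. ∎

### A.3 Proofs of Section 3

#### A.3.1 Writing a tree into Lipschitz latents

Fix an integer $H$ and put
$$b=\Big\lfloor\frac{\log_2L}{H+2}\Big\rfloor,\qquad \rho_i=2^{-bi}.$$
Given a finite nonempty $S\subset\mathcal X$, apply Lemma 2 at scales $\rho_1,\dots,\rho_H$ and take successive common refinements. The cells form a tree with root $\mathcal X$ at level $0$. Cells at different levels count as different nodes. Write $Q_i(x)$ for the level-$i$ cell of $x$.

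In this section, call $x$ *padded* if $B(x,\rho_i/b^2)\subset Q_i(x)$ for all $1\le i\le H$. By Lemma 2 we can fix the partitions so that
$$P(\text{not padded})\le8H(1+\ln|S|)/b^2.\tag{8}$$
This tends to zero when $|S|$ is polynomial in $L$. We take $b\ge4$, so that $\rho_i/b^2\ge\rho_{i+1}$.

Let $T$ be a set of non-root cells that forms a subtree together with the root. Give each $v\in T$ an integer *length* $\ell(v)\ge0$ and a *deadline* $n(v)\in\{1,\dots,M\}$. For a path $v_1\supset\dots\supset v_s$ in $T$, indexed by level, and for $J\subset\{1,\dots,s\}$, define
$$t_j(J)=\max\{H-i+1:\ i\in J,\ n(v_i)\ge j\},\qquad \max\emptyset=0 .$$

**Lemma 4 (Tree coding).** Fix $H$, $M$ and $\eta\in(0,1)$, and let $L$ be large in terms of these. Suppose that:

1. deadlines do not decrease from parent to child;
2. for each $\ell$, every cell has at most $2^\ell$ children in $T$ of length $\ell$;
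3. for every path and every $J$,
$$\sum_{i\in J}\ell(v_i)\le(1-\eta)\,b\sum_{j=1}^Mt_j(J).\tag{9}$$

Then there is an encoder of resolution $L$ and width $M$ with the following property. For padded $x$ and $1\le n\le M$, the prefix $z_{1:n}(x)$ determines the cells of $T$ that contain $x$ and have deadline at most $n$.

*Proof. Layout.* On padded points each coordinate is an integer made of $H$ blocks of $b$ bits, with block $1$ the most significant. In each block, $b'=\lceil(1-\eta)b\rceil$ positions are *slots*.

The other positions in block $i$ of the first coordinate hold a header. It records the deadline and length of $Q_i(x)$, or the fact that $Q_i(x)\notin T$. Lengths are at most $MHb$ by (9). So a header needs $O(\log b)$ bits and fits for large $L$.

Give each $v\in T$ a word of $\ell(v)$ bits that distinguishes it from its siblings of the same length. Process the bits of the words along the path of $x$ in order of level. A bit of $v_i$ is *allowed* in the slots of blocks $i,\dots,H$ in coordinates $1,\dots,n(v_i)$. Put it in a free allowed slot of least block index, breaking ties by a fixed rule. Set all unused positions to zero.

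*The procedure does not get stuck.* Take any set of bits, and let $J$ be the set of their levels. Together they are allowed in $b'\sum_jt_j(J)$ slots. By (9) and Hall's theorem, all bits can be assigned to distinct allowed slots.

Suppose such an assignment agrees with the procedure before the current bit, and puts that bit in slot $\sigma'$. Then a free allowed slot exists. The procedure picks a slot $\sigma$ whose block index is at most that of $\sigma'$.

If the assignment leaves $\sigma$ empty, move the current bit there. If a later bit occupies $\sigma$, swap the two. The swap is allowed, because the later bit has level at most the block index of $\sigma$, and its deadline is at least that of the current bit. By induction the procedure places every bit.

*Lipschitz bound.* Bits of level $i$ or more never enter blocks $1,\dots,i-1$. Those blocks are therefore determined by $Q_{i-1}(x)$. If padded points $x,y$ are first separated at level $i$, then
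$$|f_j(x)-f_j(y)|<2^{b(H-i+1)}\le L\rho_{i+1}\le L\|x-y\|.$$
Points that are never separated have equal values. Extend each coordinate to $\mathcal X$.

*Decoding.* The first coordinate reveals all headers, so the decoder can repeat the placement. The cells with deadline at most $n$ form an initial part of the path, and their words lie in the first $n$ coordinates. The decoder identifies them successively from the root. ∎

#### A.3.2 Proof of Theorem 3

*Necessity.* Suppose (3) fails at $k$. Then $a_k>0$. Put $r_j=L^{-a_j+\varepsilon}$ for $j\ge1$, with $\varepsilon<a_k$.

Let $G$ be the set of successfully decoded points $x$ that satisfy $P(B(x,2r_k))\le(2r_k)^{K-\varepsilon}$. By exact dimensionality, this condition discards mass $o(1)$. A ball of radius $r_k$ that meets $G$ has mass at most $(2r_k)^{K-\varepsilon}$. Lemma 1 gives
$$P(G)\le C\,L^{\sum_{j<k}(1-a_j)-Ka_k+O(\varepsilon)},$$
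which tends to zero for small $\varepsilon$.

*Sufficiency.* Fix $\theta\in(0,1)$ and $H$. Put $K'=K/\theta$ and $I_k=\lfloor\theta a_kH\rfloor$. Choose $\eta>0$ with $K+3\eta\le(1-\eta)K'$.

Let $S$ be a maximal $\rho_H/4$-separated subset of $\mathcal X$. Its size is polynomial in $L$, and every level-$i$ cell has diameter at most $\rho_i$. Call $x$ *typical* if it is padded and
$$2^{-b(Ki+\eta)}\le P(B(x,\rho_i/b^2))\le P(B(x,\rho_i))\le2^{-b(Ki-\eta)},\qquad1\le i\le H.$$
Typical points have mass $1-o(1)$. For them, $P(Q_i(x))$ obeys the same two bounds.

Let $T$ consist of the cells of levels $1,\dots,I_m$ that contain a typical point. Each cell has at most $2^{(K+2\eta)b}$ children in $T$. Give every cell of $T$ the length $\lceil(K+2\eta)b\rceil$, which is at most $(1-\eta)K'b$ for large $L$. Give level $i$ the deadline $\min\{k:I_k\ge i\}$. To apply Lemma 4 with $M=m$, it remains to prove that
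$$F(J):=\sum_jt_j(J)-K'|J|\ge0\quad\text{for every }J.$$

First let $J=\{1,\dots,i\}$ with $I_{k-1}<i\le I_k$. By (3),
$$\sum_jt_j(J)=\sum_{j<k}(H-I_j)\ge H\sum_{j<k}(1-a_j)\ge HKa_k\ge K'i .$$

If $J$ is neither empty nor an initial segment, choose $i\ge1$ with $i\notin J$ and $i+1\in J$. Let $q$ be the number of $j$ with $t_j(J)=H-i$.

- Suppose $q\le K'$. Adding $i$ to $J$ changes only these $t_j$, each by at most one. Hence $F(J\cup\{i\})\le F(J)$.
- Suppose $q>K'$. Deleting all indices above $i$ lowers $\sum_jt_j$ by at least $q(H-i)$, and lowers $|J|$ by at most $H-i$. Hence $F$ does not increase.

Each step either lowers $\max J$, or keeps it and enlarges $J$. So we reach an initial segment or the empty set, and $F(J)\ge0$ follows.

By Lemma 4, the first $k$ latents determine $Q_{I_k}(x)$ for typical $x$. The error is at most $\rho_{I_k}$. This is at most $L^{-a_k+\varepsilon}$ if $\theta$ is near $1$, $H$ is large, and then $L$ is large. ∎

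#### A.3.3 Proof of Corollary 2

Condition (3) reads $Ka_k+\sum_{j<k}a_j\le k$, which gives part 1. Equality at every $k$ means $K(a_{k+1}-a_k)=1-a_k$, which gives part 2.

For part 3, take $a_j=\lceil j/2\rceil/K$ for $j\le2K-1$. At width $2k-1$, condition (3) becomes $k(k-1)/K\le k-1$, which holds. The condition at width $2k$ is weaker. Conversely, $a_{n_K}=1$ and $1-a_j\le\#\{k:n_k>j\}/K$. So (3) at width $n_K$ gives $K\le\sum_kn_k/K$. ∎

#### A.3.4 Proof of Theorem 4(a)

*Codebooks.* Consider the given autoencoder of width $k$. From each nonempty level set of its code, choose a point whose distance to the decoded value is within $1/L$ of the infimum over that level set. These points form a set $S_k\subset\mathcal X$ with
$$\operatorname{dist}(x,S_k)\le2\operatorname{err}_k(x)+1/L.\tag{10}$$
They have distinct codes. Hence a set of diameter $\rho$ contains at most $(2+L\rho)^k$ of them.

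*The tree.* Put $M=\lceil \mathrm em\rceil$, take $H>6M$, and put $I=H-6M$. Build the partitions from $S=\bigcup_kS_k$. Since $|S|\le m(2+L)^m$, the bound (8) tends to zero uniformly in $P$ and $p$.

Let $T$ consist of the cells of levels $1,\dots,I$ that meet $S$. Such a cell of level $i$ has diameter at most $\rho_i$. For $w\in T$ with parent $v$, define
$$\kappa(w)=\min\{k:w\cap S_k\neq\emptyset\},\qquad n(w)=\lceil \mathrm e\,\kappa(w)\rceil,$$
$$\ell(w)=\Big\lceil\log_2\Big(m\min_{k:\,w\cap S_k\ne\emptyset}\frac{|v\cap S_k|}{|w\cap S_k|}\Big)\Big\rceil .$$
Deadlines do not decrease along paths. The sum of $2^{-\ell(w)}$ over the children of any cell is at most $1$. So the first two conditions of Lemma 4 hold.

*Hall's condition.* Fix a path. If $v_{i'}$ meets $S_k$ and $i\le i'$, the ratios telescope:
$$\sum_{s=i}^{i'}\ell(v_s)\le k\log_2(2+L\rho_{i-1})+H(1+\log_2m)\le kb(H-i+4)$$
for large $L$. Put $\lambda=1+\frac1{2M}$. Since $H-i+1>6M$,
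$$\sum_{s=i}^{i'}\ell(v_s)\le\lambda kb(H-i+1).\tag{11}$$

Fix $J$. For $y\ge0$ let
$$\tau(y)=\max\{H-i+1:\ i\in J,\ \kappa(v_i)>y\},\qquad\max\emptyset=0.$$
This function is nonincreasing, and $t_j(J)=\tau((j-1)/\mathrm e)$. Apply (11) between the first and last $i\in J$ with $y<\kappa(v_i)\le \mathrm ey$, if there are any. This gives
$$\sum_{i\in J:\ y<\kappa(v_i)\le \mathrm ey}\ell(v_i)\le\lambda b\,\mathrm ey\,\tau(y).$$

Integrate against $dy/y$ over $y\ge1/\mathrm e$. Each index $i$ is counted on $[\kappa(v_i)/\mathrm e,\kappa(v_i))$, which has weight exactly one. Therefore
$$\sum_{i\in J}\ell(v_i)\le\lambda b\,\mathrm e\int_{1/\mathrm e}^\infty\tau(y)\,dy\le\lambda b\sum_{j=2}^Mt_j(J)\le\lambda\Big(1-\frac1M\Big)b\sum_{j=1}^Mt_j(J).$$
The middle step is an upper Riemann sum. The last step uses that $t_1(J)$ is the largest term. Thus (9) holds with $\eta=1/(2M)$, and Lemma 4 supplies the encoder.

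*Errors.* Given $\lceil \mathrm ek\rceil$ latents, output a point of the deepest identified cell, or of the root if there is none. For padded $x$, every cell $Q_i(x)$ with $1\le i\le I$ that meets $S_k$ is identified.

Let $i\le I$ be the largest index with $\operatorname{dist}(x,S_k)\le\rho_{i+1}$, or $0$ if there is none. Then $Q_i(x)$ meets $S_k$, by padding, so the error is at most $\rho_i$. If $i<I$, then $\rho_i<2^{2b}\operatorname{dist}(x,S_k)$. By (10), the error is always at most
$$L^{2/(H+2)}\big(2\operatorname{err}_k(x)+1/L\big)+2^HL^{-(H-6M)/(H+2)} .$$
Choose $H$ with $(6M+2)/(H+2)<\varepsilon$, and then $L$ large. This gives (4). ∎

#### A.3.5 Proof of Theorem 4(b)

*The data.* Fix $\alpha\in(c,\mathrm e)$. For $2\le j\le m$, let $W_j$ be independent uniform words of $h_j=\lfloor(\alpha/j)\log_2L\rfloor$ bits. Take orthonormal vectors $u_{j,w}$ and put
$$X=\frac12\sum_{j=2}^ms_j\,u_{j,W_j},\qquad s_j=L^{-1+1/(j-1)} .$$
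For large $L$, two points whose words first differ at $j$ have distance between $s_j/\sqrt2$ and $s_j$. In particular the diameter is at most $1$. The distribution is uniform on at least $2^{-m}L^{\alpha(\ln m-1)}$ points.

*Separate encoders.* For width $k$, deal the bits of $W_k,W_{k-1},\dots,W_2$, in that order, cyclically to $k$ integers. Fill each integer from its least significant position. Since $\ln y\le y/\mathrm e$,
$$\sum_{i=j}^kh_i\le\alpha\ln\Big(\frac k{j-1}\Big)\log_2L\le\frac{\alpha k}{\mathrm e(j-1)}\log_2L .$$
If two points first differ at $j\le k$, their integers therefore differ by at most $2L^{\alpha/(\mathrm e(j-1))}$. For large $L$ this is at most $Ls_j/\sqrt2$, because $\alpha<\mathrm e$. The case $j=2$ also shows that the integers lie in $[0,L]$. So this is an encoder of resolution $L$. It determines $W_2,\dots,W_k$, and hence has a decoder with $\operatorname{err}_k\le L^{-1+1/k}$.

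*Ordered encoders.* Put $n_k=\lceil ck\rceil+c'$ and take $\varepsilon<\min(1/n_m,1/m^2)$. Let $G$ be the set on which the modified form of (4) holds. On $G$, every prefix of length at least $n_k$ can be decoded with error at most $r_k=2L^{\varepsilon-1+1/k}$.

By Lemma 1, $G$ is covered by $C L^{E}$ balls of radius $r_m$, where $C$ is independent of $L$ and
$$E=1+n_1+\sum_{k=2}^m\frac{n_k-n_{k-1}}{k-1}\le c\ln m+C_0 .$$
Summation by parts shows that $C_0$ depends only on $c$ and $c'$.

For large $L$ we have $2r_m<s_m/\sqrt2$, so each ball contains at most one data point. Hence
$$P(G)\le C\,2^mL^{(c-\alpha)\ln m+C_0+\alpha}.$$
Choose $m$ so that the exponent is negative. Then $P(G)\to0$, uniformly over encoders and decoders. ∎
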